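# High-Frequency Tail Index Estimation on a Smoothed and Masked Sky

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isotropic Gaussian field on the sphere, with spectrum $C_l=Gl^{-\alpha}$, is smoothed by a known window of squared gain $(\sigma l)^{4p}e^{-(\sigma l)^\gamma}$. It is then observed in white noise on a compact region of area fraction $f_{\rm sky}\in(0,1)$. Mexican needlets and Gaussian beams correspond to $\gamma=2$. Let $L\to\infty$ be the multipole at which the signal meets the noise, and assume $(\sigma L)^\gamma\to\infty$ and $(\sigma L)^\gamma/L\to r$. If $r=0$, the Fisher information is asymptotically $f_{\rm sky}$ times that of the full sky. If $r=\infty$, it is that of the full sky, however small the region. If $0<r<\infty$, $\gamma\in\{1,2\}$ and the region is regular, both statements fail, and the information is determined by a complex Monge–Ampère obstacle problem. In all these cases the exact maximum likelihood estimator is asymptotically Gaussian and efficient.

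## 1. Introduction

This paper determines how much precision is lost, in estimating the spectral parameters of a smoothed Gaussian field on $\mathbb S^2$, when part of the sphere is not observed.

On the full sky, Durastanti, Lan and Marinucci [7] showed that the multipoles up to $L$ estimate the spectral index with asymptotic variance $8/L^2$. Unobserved regions led them to needlets [8], which are localized but less precise. Durastanti and Lan [6] sought to regain precision with the Gaussian window of Mexican needlets. The variances in these papers are computed on the full sphere, so they leave open the best precision attainable on a masked one.

Cosmologists answer this question by multiplying the full-sky information by the observed fraction $f_{\rm sky}$ [11, 15]; see also [4]. They have also found numerically that Gaussian smoothing carries information across the edge of a mask [1, 9]. On the statistical side, local asymptotic normality is known in fixed-domain models with power-law spectral tails [16, 21], and minimax rates for spectral coefficients on a subdomain of the sphere are given in [22]. To our knowledge, none of this literature says where the $f_{\rm sky}$ rule stops being valid, or what replaces it.

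We show that, when the resolution is limited by the window, the answer depends on the single number $r$ of the abstract. For a fixed window and vanishing noise, the optimal asymptotic variance $\varsigma^2/L^2$ for the index is as follows.

| Window | Region, with $0<f_{\rm sky}<1$ | Optimal constant |
|---|---|---|
| $\gamma<1$ | any compact set | $\varsigma^2=8/f_{\rm sky}$ |
| $\gamma=1$ (Poisson kernel) | finitely many circular arcs as boundary, cone property | $8<\varsigma^2<8/f_{\rm sky}$ |
| $\gamma>1$ (Mexican needlet, Gaussian beam) | any compact set | $\varsigma^2=8$ |

Thus one level of Mexican needlet coefficients, observed in small white noise on any patch of positive area, is asymptotically as informative as on the whole sphere. For shrinking Gaussian windows and regular masks we also describe the entire transition from $8/f_{\rm sky}$ to $8$. Maximum likelihood attains each bound.

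The closest mathematical antecedents concern eigenvalues. Widom [20] found three analogous regimes for convolution operators on an interval. Nivoche [14] proved Zakharyuta's conjecture, which relates widths of classes of holomorphic functions to a capacity. Finski [10] described the exponentially small eigenvalues of Toeplitz operators by plurisubharmonic envelopes. Our determinant limit is an application of Berman and Boucksom [3].

Eigenvalue counts give the information on the amplitude only. For the index one must also find which multipoles are visible, and show that the Wiener filter almost commutes with functions of the multipole. These steps, the sharp thresholds and the likelihood theory are the contribution of this paper.

Section 2 describes the model, and Section 3 its likelihood. Section 4 states the results and reduces the likelihood theory to a trace formula, proved in Sections 5 and 6. Section 7 shows that the thresholds are sharp. The appendix contains two auxiliary lemmas.

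## 2. Random fields, windows and masks

Let $Y_{lm}$ be the real spherical harmonics, $\Pi_l$ the projection on degree $l$, and $\mathcal P_n$ the span of the degrees $l\le n$. We write $|E|$ for the area of $E$ divided by $4\pi$. The norms of $L^2(\mathbb S^2)$ and $L^2(E)$ are $\|\cdot\|$ and $\|\cdot\|_E$, and $\|\cdot\|_q$ is a Schatten norm.

The coefficients $a_{lm}$, $l\ge1$, are independent $N(0,Gl^{-\alpha})$. The parameter $(\log G,\alpha)$ ranges over a compact rectangle $\Theta$, with the true value $(\log G_0,\alpha_0)$ in its interior. We observe

$$y(\xi)=\sum_{l,m}b_la_{lm}Y_{lm}(\xi)+\varepsilon Z(\xi),\quad \xi\in D,\qquad b_l^2=(\sigma l)^{4p}e^{-(\sigma l)^\gamma}.$$

Here $Z$ is an independent white noise, $p\ge0$ and $\gamma>0$ are fixed, and the window and $\varepsilon$ are known. Smoothing takes place before the mask and the noise. For $\gamma=2$ and $\sigma=\sqrt2B^{-j}$, the signal is a multiple of the field of Mexican needlet coefficients at level $j$ in [6]. For $\gamma=1$ and $p=0$ it is a potential field at satellite altitude, as in [17].

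Let $L$ be the largest real solution of $G_0L^{-\alpha_0}b_L^2=\varepsilon^2$, and put $\Lambda=(\sigma L)^\gamma$. Limits are taken along a sequence of pairs $(\sigma,\varepsilon)$.

**Condition 1 (High frequency).** $L\to\infty$, $\Lambda\to\infty$ and $\Lambda/L\to r\in[0,\infty]$.

**Condition 2 (Mask).** $D$ is a fixed compact set with $f_{\rm sky}=|D|>0$. If $0<r<\infty$, we also require that:

- $\gamma\in\{1,2\}$;
- each point of $D$ is the vertex of a nondegenerate geodesic sector contained in $D$ (the cone property);
- for $\gamma=1$, the boundary of $D$ lies in finitely many circles.

For $\gamma=2$, $\Lambda/L=\sigma^2L$ is the distance at which the squared beam profile $e^{-d^2/\sigma^2}$ falls to $e^{-\Lambda}$. It is about $5'$ for a beam of full width $7'$ with $L=2000$, and about $13^\circ$ for a $10^\circ$ beam with $L=40$.

To describe the limit we use the complex sphere $Q=\{z\in\mathbb C^3:z\cdot z=1\}$. Its points are

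$$z(k,\rho)=k\,(i\sinh\rho,0,\cosh\rho)^T,\qquad k\in SO(3),\ \rho\ge0 .$$

The function $\rho$ vanishes exactly on $\mathbb S^2$. It is plurisubharmonic (psh), being the maximum of $\log|z\cdot(e+ie')|$ over real orthonormal pairs $e,e'$.

For $h(x)=\tau-\beta x-\kappa x^2$, with $\tau,\kappa>0$ and $\beta\ge0$, define

$$\Psi_h=\max_{x\ge0}\,(2x\rho+h(x))=\tau+\kappa^{-1}(\rho-\beta/2)_+^2,$$

$$u_h=\big(\sup\{u\text{ psh on }Q:\ u\le\Psi_h,\ u\le0\text{ on }D\}\big)^*,\qquad V_h=\{u_h<\Psi_h\},$$

where the star denotes upper semicontinuous regularization. This is an obstacle problem for the complex Monge–Ampère operator. With $m$ the Haar probability on $SO(3)$, put

$$f_h(x)=m\{k:\ z(k,\beta/2+\kappa x)\in V_h\},\qquad x>0.$$

**Definition 2.1.** The *effective sky fraction* at the multipole $xL$, $0<x<1$, is

$$f(x)=\begin{cases}f_{\rm sky},& r=0,\\ f_h(x)\ \text{ with }h=r(1-x^2),&0<r<\infty,\ \gamma=2,\\ \text{weak-}\lim_{\kappa\downarrow0}f_h(x)\ \text{ with }h=r(1-x)-\kappa x^2,&0<r<\infty,\ \gamma=1,\\ 1,&r=\infty.\end{cases}$$

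The weak limit exists by Lemma 6.4. We set $d\nu=f(x)\,2x\,dx$ on $(0,1)$ and $\bar f=\nu((0,1))$.

## 3. The likelihood function on the masked sky

Put $x_l=\max(l,1)/L$. A sequence $s=(s_l)$, or a function $S(x)$, is identified with the operator $\sum s_l\Pi_l$, or $\sum S(x_l)\Pi_l$. We use the coordinates

$$\vartheta=(a,b),\qquad a=\log(G/G_0)-(\alpha-\alpha_0)\log L,\qquad b=\alpha-\alpha_0 .$$

The signal-to-noise ratios are $s_0(\vartheta)=0$ and, for $l\ge1$,

$$s_l(\vartheta)=x_l^{4p-\alpha_0}\exp\big(\Lambda(1-x_l^\gamma)+S_\vartheta(x_l)\big),\qquad S_\vartheta(x)=a-b\log x .$$

Let $\chi$ be multiplication by the indicator of $D$, and let $\varphi(t)=t/(1+t)$. For a nonnegative trace class sequence $s$ define

$$R=I+\chi s\chi,\qquad A=s^{1/2}\chi s^{1/2},\qquad W=\varphi(A),\qquad F(s)=\log\det R=\log\det(I+A).$$

The operator $R$, on $L^2(D)$, is the covariance of $y/\varepsilon$, and $W$ is the symmetrized Wiener filter. The log-likelihood with respect to pure noise is

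$$\ell(\vartheta)=-\tfrac12F(s(\vartheta))+\tfrac1{2\varepsilon^2}\langle y,(I-R_\vartheta^{-1})y\rangle .$$

Since $I-R_\vartheta^{-1}$ is smooth in trace norm, $\ell$ has a smooth version. Let $\hat\vartheta$ maximize it over $\Theta$.

Put $M_S=R^{-1/2}\chi sS\chi R^{-1/2}$. Then $M_S=HSH^*$, where $H=R^{-1/2}\chi s^{1/2}$ satisfies $H^*H=W$. The operator monotonicity of $\varphi$ and Hölder's inequality give

$$0\le W\le\varphi(s),\qquad \|M_S\|_q\le\big\||S|^{1/2}W|S|^{1/2}\big\|_q\le\|S\varphi(s)\|_q. \tag{3.1}$$

Along the curve $se^{tS}$ we have

$$\frac{dF}{dt}=\operatorname{tr}WS,\qquad \frac d{dt}\operatorname{tr}WS'=\Gamma(S,S'):=\operatorname{tr}WSS'-\operatorname{tr}WSWS', \tag{3.2}$$

and expanding the commutator shows that

$$\Gamma(S,S)=\operatorname{tr}\big((W-W^2)S^2\big)+\tfrac12\|[W,S]\|_2^2\ge0. \tag{3.3}$$

In particular $F$ is convex in $\log s$.

Let $\omega$ be $\varphi$ or $\log(1+\cdot)$. Jensen's inequality in an eigenbasis of $\chi s\chi$, followed by the addition theorem, gives

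$$\operatorname{tr}\omega(\chi s\chi)\ge\operatorname{tr}\chi\,\omega(s)\chi=|D|\operatorname{tr}\omega(s). \tag{3.4}$$

Call a family $s$, indexed by $L$, *admissible* if, uniformly in $l\ge1$,

$$|\log s_l-\Lambda(1-x_l^\gamma)|\le C|\log x_l|+o(\Lambda)(1+x_l^\gamma).$$

The family $s(\vartheta_L)$ is admissible whenever $\vartheta_L$ is bounded. Limits valid for all admissible families therefore hold uniformly for bounded $\vartheta$. For every $\eta>0$ and large $L$, admissibility implies

$$\min_{\eta\le x_l\le1-\eta}s_l\to\infty,\qquad s_l\le e^{-c_\eta\Lambda x_l^\gamma}\quad\text{for }x_l\ge1+\eta. \tag{3.5}$$

Hence, for each polynomial $S$ in $\log x$ and each $1\le q<\infty$,

$$\|M_S\|_q^q=O(L^2). \tag{3.6}$$

## 4. Asymptotic properties

Define

$$\mathcal I=\int_0^1\begin{pmatrix}1&-\log x\\-\log x&\log^2x\end{pmatrix}f(x)\,x\,dx,\qquad \varsigma^2=(\mathcal I^{-1})_{22}.$$

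For $f\equiv1$ this is the full-sky matrix $\mathcal I_{\rm full}=\frac14\begin{pmatrix}2&1\\1&1\end{pmatrix}$, and $\varsigma^2=8$.

**Theorem 4.1.** *Under Conditions 1 and 2, $\mathcal I$ is positive definite, and the Fisher information at $\vartheta=0$ is $L^2(\mathcal I+o(1))$. For $u\in\mathbb R^2$,*

$$\ell(u/L)-\ell(0)=u^T\Delta_L-\tfrac12u^T\mathcal Iu+o_p(1),\qquad\Delta_L\to_dN(0,\mathcal I),$$

*and $L\hat\vartheta=\mathcal I^{-1}\Delta_L+o_p(1)$. In particular,*

$$L(\hat\alpha-\alpha_0)\to_dN(0,\varsigma^2),$$

*with $\varsigma^2=8/f_{\rm sky}$ if $r=0$, and $\varsigma^2=8$ if $r=\infty$.*

By Hájek's convolution and local minimax theorems [19, Chapter 8], the estimator is efficient.

**Theorem 4.2.** *Assume Conditions 1 and 2, with $0<r<\infty$ and $f_{\rm sky}<1$. Then*

$$f_{\rm sky}<\bar f<1,\qquad\varsigma^2>8.$$

*If $\gamma=1$, then moreover $f$ is nonincreasing, $\varsigma^2\le8/\bar f<8/f_{\rm sky}$, and*

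$$\bar f=\operatorname{Cap}(D,\Omega)/\operatorname{Cap}(\mathbb S^2,\Omega),$$

*where $\operatorname{Cap}$ is the Bedford–Taylor capacity relative to $\Omega=\{\rho<r/2\}$.*

Since $\mathcal I_{11}=\bar f/2$, we obtain the exact range of validity of the $f_{\rm sky}$ rule.

**Corollary 4.3.** *Assume Condition 1, let $0<f_{\rm sky}<1$, and let $\gamma$ and $D$ satisfy all the requirements listed in Condition 2. Then $\mathcal I=f_{\rm sky}\mathcal I_{\rm full}$ if and only if $r=0$, and $\mathcal I=\mathcal I_{\rm full}$ if and only if $r=\infty$.*

For fixed $\sigma$ and $\varepsilon\to0$ we have $L\sim\sigma^{-1}(\log\varepsilon^{-2})^{1/\gamma}$ and $\Lambda/L=\sigma^\gamma L^{\gamma-1}$. This gives the table in the Introduction. For $\gamma=2$ and $0<r<\infty$ we do not prove that $\varsigma^2<8/f_{\rm sky}$.

The theorems rest on the following trace formula.

**Proposition 4.4.** *Assume Conditions 1 and 2. Let $s$ be admissible, and let $S$ be continuous on $(0,\infty)$ and bounded by a polynomial in $|\log x|$. Then $L^{-2}\operatorname{tr}WS\to\int S\,d\nu$.*

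By (3.4) and (3.5), it implies $\bar f\ge f_{\rm sky}>0$, so $\mathcal I$ is positive definite. We now derive Theorem 4.1 from it.

**Lemma 4.5.** *Let $s$ be admissible and $S,S'\in\operatorname{span}\{1,\log x\}$. Then*

$$\Gamma(S,S')=o(L^2),\qquad L^{-2}\operatorname{tr}M_SM_{S'}\to\int SS'\,d\nu .$$

*For each fixed $c>0$, the operator $\chi s\chi$ has $(\bar f+o(1))L^2$ eigenvalues above $c$.*

*Proof.* Let $g(t)=L^{-2}\operatorname{tr}WS$, computed at $se^{tS}$, $0\le t\le1$. By Proposition 4.4, $g(t)-g(0)\to0$ for each $t$. By (3.6),

$$g''=L^{-2}\operatorname{tr}\big(M_{S^3}-3M_{S^2}M_S+2M_S^3\big)=O(1).$$

So $|g'(0)|\le|g(t)-g(0)|/t+Ct$, and $L^{-2}\Gamma(S,S)=g'(0)\to0$. Polarization and the identity $\operatorname{tr}M_SM_{S'}=\operatorname{tr}WSWS'$ give the first two claims. The last follows from $\operatorname{tr}W\sim\bar fL^2$ and $\operatorname{tr}(W-W^2)=\Gamma(1,1)=o(L^2)$. ∎

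**Lemma 4.6.** *For some $c>0$ and all large $L$, uniformly on $\Theta$,*

$$\mathbb E\,e^{(\ell(\vartheta)-\ell(0))/2}\le\exp\big(-cL^2\min(1,|\vartheta|^2)\big).$$

*Proof.* Write $s=s(0)$ and $S=S_\vartheta$. By the formula for the Hellinger affinity of Gaussian laws, $-2\log$ of the left side equals

$$\big[F(se^{S/2}\cosh\tfrac S2)-F(se^{S/2})\big]-\big[\tfrac12F(s)+\tfrac12F(se^S)-F(se^{S/2})\big].$$

First let $\vartheta$ range over a bounded set. The second bracket is $o(L^2)|\vartheta|^2$ by (3.2) and Lemma 4.5. By convexity, the first is at least $\operatorname{tr}(W\log\cosh\frac S2)$, with $W$ computed at $\vartheta/2$. Choose a continuous $\zeta\ge0$, compactly supported in $(0,\infty)$, with $\int\zeta\,d\nu>0$. Then $\log\cosh\frac S2\ge c\,\zeta S^2$. By Proposition 4.4 and the absolute continuity of $\nu$, the first bracket is at least $c'L^2|\vartheta|^2$.

Since $b$ is bounded on $\Theta$, it remains to treat $|a|\ge a_*$ for a large constant $a_*$. Fix $\eta>0$ with $\eta^2<\bar f$. By Lemma 4.5 there is a subspace of $L^2(D)$, of dimension at least $cL^2$, whose unit vectors $g$ satisfy $\langle sg,g\rangle\ge7$ and $\Pi_lg=0$ for $l<\eta L$. Put

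$$q_\vartheta=\sum_{\eta\le x_l\le2}s_l(\vartheta)\|\Pi_lg\|^2 .$$

Then $|\log(q_\vartheta/q_0)-a|\le C$. When $a\le0$, the multipoles above $2L$ contribute at most $1$ to $\langle s(\vartheta)g,g\rangle$, by (3.5). In particular $q_0\ge6$.

For $a_*$ large, the ratio $\langle R_\vartheta g,g\rangle/\langle R_0g,g\rangle$ is therefore at least $2$ if $a\ge a_*$, and at most $1/2$ if $a\le-a_*$. So $R_0^{-1/2}R_\vartheta R_0^{-1/2}$ has at least $cL^2$ eigenvalues outside $(1/2,2)$. The affinity is the product of $(2\sqrt\lambda/(1+\lambda))^{1/2}\le1$ over all its eigenvalues $\lambda$, which proves the bound. ∎

*Proof of Theorem 4.1.* Each derivative of $\ell$ is a linear combination of terms $\operatorname{tr}M$ and $\varepsilon^{-2}\langle y,R_\vartheta^{-1/2}MR_\vartheta^{-1/2}y\rangle$. Here $M$ is a product of operators $M_S$, with each $S$ a power of $\log x$.

Splitting the multipoles at $2L$ and using (3.5), we find $R_0\le L^CR_\vartheta$ on $\Theta$, and $R_0\le CR_\vartheta$ for $|\vartheta|\le1/\log L$. By (3.1), each derivative thus has expected modulus bounded by a power of $L$ on $\Theta$. By (3.6), the bound is $O(L^2)$ on the disc $|\vartheta|\le1/\log L$. Sobolev's inequality, rescaled in the second case, gives

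$$\mathbb E\sup_\Theta|\nabla\ell|\le L^C,\qquad\mathbb E\sup_{|\vartheta|\le1/\log L}|\nabla^3\ell|=O(L^2). \tag{4.1}$$

Take a net of mesh $L^{-C-1}$, and of polynomial cardinality, in the part of $\Theta$ where $|\vartheta|\ge L^{-1}\log L$. At each of its points, Lemma 4.6 gives $\mathbb P(\ell(\vartheta)\ge\ell(0)-1)\le2e^{-c\log^2L}$. A union bound and (4.1) show that $|\hat\vartheta|\le L^{-1}\log L$ with probability tending to one.

At $\vartheta=0$ the score in the direction $S$ is $\frac12(\langle Z',M_SZ'\rangle-\operatorname{tr}M_S)$, where $Z'$ is a white noise. Its variance is $\frac12\operatorname{tr}M_S^2$, and $\operatorname{tr}M_S^4=O(L^2)$. Lemma 4.5 gives the Fisher information, and Lyapunov's theorem gives $\Delta_L:=L^{-1}\nabla\ell(0)\to_dN(0,\mathcal I)$.

The entries of $\nabla^2\ell(0)$ have variance $O(L^2)$ by (3.6). With (4.1), this gives $L^{-2}\nabla^2\ell=-\mathcal I+o_p(1)$ uniformly on $|\vartheta|\le L^{-1}\log L$. Taylor expansions of $\ell$ and of $\nabla\ell$ complete the proof. ∎

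## 5. The two extreme regimes

We begin with a reduction used in every regime. Let

$$\nu_L=L^{-2}\sum_l\operatorname{tr}(W\Pi_l)\,\delta_{x_l}.$$

By (3.1) and (3.5), these measures are tight and integrate powers of $\log x$ uniformly. Every limit point is bounded above by $2x\,dx$ on $[0,1]$ and vanishes elsewhere. So Proposition 4.4 amounts to the weak convergence $\nu_L\to\nu$.

Changing $s_0$ changes $W$ by an operator of rank at most two and norm at most one. Deleting the $s_l$ with $l>2L$ replaces $R$ by some $R'$ with $R'\le R\le(1+o(1))R'$. Since $\operatorname{tr}W\Pi_l=\operatorname{tr}R^{-1}\chi s\Pi_l\chi$, neither change affects the limit. In Sections 5 and 6 we therefore take $s_0=s_1$, and $s_l=0$ for $l>N=\lfloor2L\rfloor$.

*Proof of Proposition 4.4 for $r=\infty$.* Fix $0<x<1$. By Lemma A.1, every unit vector $g\in\mathcal P_{xL}$ satisfies

$$\langle Ag,g\rangle\ge(f_{\rm sky}/c_0)^{5L}\min_{l\le xL}s_l .$$

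The right side tends to infinity, because $\Lambda/L\to\infty$. Hence $\liminf L^{-2}\operatorname{tr}W\ge x^2$. Every limit point of $\nu_L$ has mass one, and so equals $2x\,dx$. ∎

*Proof of Proposition 4.4 for $r=0$.* By (3.4), every limit point has mass at least $f_{\rm sky}$. It suffices to show that it gives each interval $J=[t_1,t_2]\subset(0,1]$ mass at most $f_{\rm sky}(t_2^2-t_1^2)$.

Let $\Pi_J=\sum_{x_l\in J}\Pi_l$ and $s_*=\max s_l=e^{o(L)}$. Since $R\ge I+\chi s\Pi_J\chi$,

$$\operatorname{tr}W\Pi_J\le\operatorname{tr}\varphi(\chi s\Pi_J\chi)\le\operatorname{tr}\varphi(s_*\Pi_J\chi\Pi_J). \tag{5.1}$$

We bound the last trace by a dimension count in the spirit of Landau [12].

Fix a small $\eta>0$ and a compact set $D'$, disjoint from $D$, with $|D'|\ge1-f_{\rm sky}-\eta$. Choose a polynomial $q_0\in\mathcal P_d$ with values in $[0,1]$, at most $1/3$ on $D$ and at least $2/3$ on $D'$. With $n=\lfloor\eta L/d\rfloor$, put

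$$q=\sum_{j>n/2}\binom njq_0^j(1-q_0)^{n-j}\in\mathcal P_{\eta L}.$$

Then $0\le q\le1$. By Hoeffding's inequality, $q\le e^{-n/18}$ on $D$ and $q\ge1-e^{-n/18}$ on $D'$.

Let $J'=[t_1+\eta,t_2-\eta]$. On the range of $\Pi_{J'}$, the eigenvalues of $\Pi_{J'}q^2\Pi_{J'}$ lie in $[0,1]$. By the addition theorem their mean is the mean of $q^2$, which is at least $1-f_{\rm sky}-2\eta$ for large $L$. So a fraction at least $1-f_{\rm sky}-3\eta$ of them exceed $\eta$.

For $g$ in the corresponding spectral subspace, $qg$ lies in the range of $\Pi_J$, and

$$\|qg\|^2\ge\eta\|g\|^2,\qquad\|qg\|_D^2\le e^{-n/9}\|g\|^2 .$$

Hence $\Pi_J\chi\Pi_J$ has at least as many eigenvalues at most $\eta^{-1}e^{-n/9}$ on that range. These contribute $o(1)$ to (5.1), and each of the others contributes at most one. Let $L\to\infty$ and then $\eta\to0$. ∎

## 6. The critical regime

Let $0<r<\infty$. We may replace $L$ by $N/2$, and we now take $\mathcal P_N$ with complex coefficients. Say that $(s_l)_{l\le N}$ has *profile* $h$ if $\log s_l=Lh(l/L)+o(L)$ uniformly. Admissible families have profile $r(1-x^\gamma)$.

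Let $X\subset\mathbb P^3$ be the closure of $Q$. It is a smooth surface, and $H^0(X,\mathcal O(N))=\mathcal P_N$. Weights on $\mathcal O(1)$ are written as functions on $Q$. Since $|z|^2=\cosh2\rho$, the function $\rho$ is a continuous weight, smooth off $\mathbb S^2$, and $\rho^2$ is smooth on $Q$.

For a nonpluripolar compact set $K\subset X$ with a continuous weight $\phi$, let $P_K\phi$ be the regularized supremum of the psh weights that are at most $\phi$ on $K$. Let $\mu_{K,\phi}$ be its Monge–Ampère measure, normalized to have mass one. Put

$$\mathcal B_N(K,\phi)=\{g\in\mathcal P_N:\sup_K|g|e^{-N\phi}\le1\}.$$

Berman and Boucksom [3] define an energy $\mathcal E(K,\phi)$, which is $1$-Lipschitz in $\phi$ for the uniform norm. We use three published facts.

**(A)** [3, Theorem A] As $N\to\infty$,
$$\frac1{2N(N+1)^2}\log\frac{\operatorname{vol}\mathcal B_N(K,\phi)}{\operatorname{vol}\mathcal B_N(K',\phi')}\to\mathcal E(K,\phi)-\mathcal E(K',\phi').$$

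**(B)** [3, Theorem B and Proposition 1.10] For continuous $v$, the derivative of $\mathcal E(K,\phi+tv)$ at $t=0$ is $\int v\,d\mu_{K,\phi}$. This measure is carried by $K\cap\{P_K\phi=\phi\}$.

**(C)** [5, Theorem 1], extending [2]. If a psh weight $u$ lies below a $C^{1,1}$ weight $\phi$, their Monge–Ampère measures agree on $\{u=\phi\}$.

Let $h$ be smooth, concave and nonincreasing on $[0,2]$, with $h(0)>0$. Put

$$\psi_h(\rho)=\max_{0\le x\le2}(2x\rho+h(x)).$$

Then $\phi_h=\psi_h/4$ is a continuous psh weight, and $\psi_h\ge h(0)$.

By Lemma A.2(b), there is an open set $U$, with $D\subset U\Subset\{\rho<1\}$, having the following property. A psh function that is at most $\psi_h(1)+1$ on $\{\rho<1\}$ and at most $0$ on $D$ is at most $h(0)/2$ near $\overline U$. By the maximum principle, for psh $u$,

$$u\le0\text{ on }D\ \text{ and }\ u\le\psi_h\text{ off }U\quad\Longrightarrow\quad u\le h(0)/2<\psi_h\text{ near }\overline U. \tag{6.1}$$

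The same $U$ serves for all profiles close to $h$. On $K=D\cup(X\setminus U)$, let $\phi_h^D$ be the continuous weight equal to $0$ on $D$ and to $\phi_h$ elsewhere. Write $\mu_h=\mu_{X,\phi_h}$ and $\mu_h^D=\mu_{K,\phi_h^D}$.

**Lemma 6.1.** *If $s$ has profile $h$, then*

$$L^{-3}F(s)\to\mathcal F(h):=16\big[\mathcal E(X,\phi_h)-\mathcal E(K,\phi_h^D)\big],$$

$$L^{-2}\operatorname{tr}W\to\frac d{dt}\mathcal F(h+t)\Big|_{t=0}=4\mu_h^D(D).$$

*Proof.* By analytic continuation of the addition theorem,

$$\sum_m|Y_{lm}(z)|^2=\frac{2l+1}{4\pi}P_l(\cosh2\rho),$$

and the Legendre polynomials satisfy $e^{2l\rho}/(2l+1)\le P_l(\cosh2\rho)\le e^{2l\rho}$. Put $\|g\|_s^2=\sum_l\|\Pi_lg\|^2/s_l$. The Cauchy–Schwarz inequality gives $|g|^2\le\|g\|_s^2e^{L\psi_h+o(L)}$ on $Q$.

Conversely, by Schur orthogonality the mean of $|g|^2$ on a level set of $\rho$ is $(4\pi)^{-1}\sum_l\|\Pi_lg\|^2P_l(\cosh2\rho)$. For each $l$, use the level $2\rho=-h'(l/L)$, where $\psi_h=2\rho l/L+h(l/L)$. We obtain, uniformly on $\mathcal P_N$,

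$$\|g\|_s^2=e^{o(L)}\sup_Q|g|^2e^{-L\psi_h}. \tag{6.2}$$

Lemma A.2(a), and (6.1) applied to $L^{-1}\log|g|^2$, then give

$$\|g\|_s^2+\|g\|_D^2=e^{o(L)}\sup_K|g|^2e^{-2N\phi_h^D}.$$

The ratio of the volumes of the unit balls of these two Hilbert norms is $\det(I+A)$. Since $2N(N+1)^2\sim16L^3$, fact (A) gives the first limit.

Fact (B) gives the stated derivative. The functions $t\mapsto L^{-3}F(se^{Lt})$ are convex, so their derivatives at zero converge to it. ∎

**Lemma 6.2.** *Let $h=\tau-\beta x-\kappa x^2$, with $\tau,\kappa>0$, $\beta\ge0$ and $h(2)<0$. If $s$ has profile $h$, then $\nu_L\to f_h(x)\,2x\,dx$ weakly on $[0,2]$.*

*Proof.* The maximum defining $\psi_h$ is attained at $x(\rho)=\min\{2,(\rho-\beta/2)_+/\kappa\}$.

We first check that replacing $\Psi_h$ by $\psi_h$ does not change $V_h$. Let $x_*\in(0,2)$ be the zero of $h$. Restricting either maximum to $x\ge x_*$ gives a psh function that vanishes on $\mathbb S^2$, lies below the obstacle, and equals it where $x(\rho)\ge x_*$. In both problems we may thus use only competitors equal to the obstacle there. The obstacles agree on $\{x(\rho)<2\}$, so the envelopes agree on that set too. With (6.1), this gives

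$$V_h=\{P_K\phi_h^D<\phi_h\}\supset\overline U .$$

The weight $\phi_h$ is $C^{1,1}$. By (B) and (C), the restriction of $\mu_h^D$ to $K\setminus D$ equals the restriction of $\mu_h$ to $X\setminus V_h$.

Let $S$ be a polynomial in $x^2$. For small $|t|$, the profile $h+tS$ is concave and nonincreasing. By strong concavity,

$$\psi_{h+tS}=\psi_h+tS(x(\rho))+O(t^2)$$

uniformly. Fact (B) and the Lipschitz property of $\mathcal E$ therefore give

$$\frac d{dt}\mathcal F(h+tS)\Big|_{t=0}=4\int_{V_h}S(x(\rho))\,d\mu_h . \tag{6.3}$$

It remains to identify $\mu_h$. Replacing $s$ by $se^{tLS}$ adds $tL\sum_{l\le N}(2l+1)S(x_l)$ to the log-volume of the unit ball of $\|\cdot\|_s$. By (6.2), (A) and (B),

$$4\int_XS(x(\rho))\,d\mu_h=\int_0^2S(x)\,2x\,dx .$$

So $x(\rho)$ has distribution $2x\,dx$ under $4\mu_h$. By rotation invariance, the conditional law on each level set is the image of $m$. The right side of (6.3) is thus $\int_0^2Sf_h\,2x\,dx$.

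By convexity and (3.2), this is the limit of $L^{-2}\operatorname{tr}WS$. Polynomials in $x^2$ are dense in $C[0,2]$, and the lemma follows. ∎

This proves Proposition 4.4 for $\gamma=2$. For $\gamma=1$ the profile is linear, so nonlinear perturbations of both signs cannot remain concave. We use instead an estimate valid for every spectrum. Commutators supported on the boundary are a familiar device in one dimension [18].

**Lemma 6.3.** *Suppose that $\partial D$ lies in finitely many circles. For every nonnegative $(s_l)_{l\le N}$ and every Lipschitz $S$,*

$$\|[W,S]\|_2^2\le C_D\operatorname{Lip}(S)^2L .$$

*Proof.* Let $J_1,J_2,J_3$ be the rotation vector fields, and regard all operators as compressed to $\mathcal P_N$. For $g,g'\in\mathcal P_N$,

$$\langle[\chi,J_i]g,g'\rangle=\int_DJ_i(g\bar g').$$

By the divergence theorem this vanishes if $g=0$ on $\partial D$. Restriction to a circle has rank at most $2N+1$, so $[\chi,J_i]$ has rank $O(L)$.

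Since $J_i$ commutes with $s$, the operator $[W,J_i]=(I+A)^{-1}[A,J_i](I+A)^{-1}$ also has rank $O(L)$. Its norm is at most $2N$. Hence $\sum_i\|[W,J_i]\|_2^2=O(L^3)$.

Let $W_{ll'}=\Pi_lW\Pi_{l'}$. As $\sum_iJ_i^*J_i=l(l+1)$ on degree $l$, the triangle inequality gives

$$\sum_i\|[W_{ll'},J_i]\|_2^2\ge\big(\sqrt{l(l+1)}-\sqrt{l'(l'+1)}\big)^2\|W_{ll'}\|_2^2\ge(l-l')^2\|W_{ll'}\|_2^2 .$$

Sum over $l,l'$ and use $|S(x_l)-S(x_{l'})|\le\operatorname{Lip}(S)|l-l'|/L$. ∎

**Lemma 6.4.** *Let $\gamma=1$, and let $s$ have profile $r(1-x)$. Fix $\delta\ge0$, and put $h_{\kappa,\delta}=r(1-x)-\kappa(x^2+2\delta x)$. Then $\nu_L$ as $L\to\infty$, and $f_{h_{\kappa,\delta}}\,2x\,dx$ as $\kappa\downarrow0$, converge weakly to the same measure.*

*Proof.* For Lipschitz $S$, let $g_S(t,\kappa)=L^{-2}\operatorname{tr}WS$, computed at $s\exp\big(Lt-L\kappa(x^2+2\delta x)\big)$. We have $\Gamma(S,1)=\operatorname{tr}((W-W^2)S)$. By (3.2), (3.3), Lemma 6.3 and the Cauchy–Schwarz inequality for $\Gamma$,

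$$|\partial_tg_S|\le C\,\partial_tg_1,\qquad|\partial_\kappa g_S|\le C(\partial_tg_1+1).$$

The function $g_1$ is bounded. Averaging over $0\le t\le\eta$, with $\eta\le1$, therefore gives

$$|g_S(0,\kappa)-g_S(0,0)|\le\frac{C\kappa}\eta+C\sum_{\kappa'\in\{0,\kappa\}}\big(g_1(\eta,\kappa')-g_1(0,\kappa')\big).$$

Let $L\to\infty$. By Lemma 6.2, $g_S(0,\kappa)\to\int Sf_{h_{\kappa,\delta}}2x\,dx$. By Lemma 6.1, $g_1(t,\kappa')\to\partial_t\mathcal F(h_{\kappa',\delta}+t)$.

The functions $t\mapsto\mathcal F(h_{\kappa,\delta}+t)$ are convex and differentiable, and depend continuously on $\kappa\ge0$. Their derivatives are thus jointly continuous in $(t,\kappa)$. Letting $\kappa\to0$ and then $\eta\to0$, we obtain

$$\lim_{\kappa\downarrow0}\limsup_{L\to\infty}\Big|\int Sf_{h_{\kappa,\delta}}\,2x\,dx-\int S\,d\nu_L\Big|=0 .$$

One integral does not depend on $L$, and the other does not depend on $\kappa$. So both converge, to a common limit independent of $s$ and $\delta$. ∎

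The case $\delta=0$ completes the proof of Proposition 4.4.

## 7. Sharpness of the thresholds

We prove Theorem 4.2. Throughout, $h=r(1-x^\gamma)$ and $s_l=e^{Lh(l/L)}$ for $l\ge0$.

**Step 1: $\bar f>f_{\rm sky}$.** Write $\bar f(r)$ to show the dependence on $r$. For $q\ge1$ and unit $g$, Jensen's inequality gives $\langle s^qg,g\rangle\ge\langle sg,g\rangle^q$. Counting eigenvalues above $1$ with Lemma 4.5, we get $\bar f(qr)\ge\bar f(r)$.

Let $F_E$ denote $F(s)$ for the observed region $E$. For $0<t<r$, put $w=(1-t/r)^{1/\gamma}$. The family $se^{-Lt}$ is admissible with $wL$ in place of $L$, and $rw^{\gamma-1}\le r$ in place of $r$. Hence the number $n(t)$ of eigenvalues of $\chi s\chi$ above $e^{Lt}$ is at most $(\bar f(r)w^2+o(1))L^2$. On the full sphere it is $(w^2+o(1))L^2$. Since $F_D=L\int_0^rn(t)\,dt+O(L^2)$, dominated convergence gives

$$F_D\le\bar f(r)F_{\mathbb S^2}+o(L^3).$$

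Suppose that $\bar f(r)=f_{\rm sky}$. The defect $d(E)=F_E-|E|F_{\mathbb S^2}$ is rotation invariant and nonnegative by (3.4), and now $d(D)=o(L^3)$.

The operator $A$ is additive in the region. For nonnegative operators, $\log\det(I+A_1+A_2)-\log\det(I+A_1)$ is nonincreasing in $A_1$. Hence $F_{E\cap E'}+F_{E\cup E'}\le F_E+F_{E'}$, and so

$$d(E\cap E')\le d(E)+d(E').$$

Thus $d(E)=o(L^3)$ for every finite intersection $E$ of rotated copies of $D$.

The function $k\mapsto|E\cap kD|$ is continuous on the connected group $SO(3)$, so it takes its mean value $|E|f_{\rm sky}$. There are therefore such intersections with arbitrarily small area $v=|E|>0$. They satisfy $F_E\le(vr+o(1))L^3$.

On the other hand, put $x=r/(20\log(c_0/v))$. For small $v$ we have $h(x)\ge r/2$. By Lemma A.1, the quadratic form of $A$ for the region $E$ is at least $e^{rL/4}$ on unit vectors of $\mathcal P_{xL}$. So $F_E\ge x^2rL^3/4$. This is a contradiction, because $x^2/v\to\infty$ as $v\to0$.

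**Step 2: $\bar f<1$.** After a rotation, $D\subset\{\xi_3\le t\}$ for some $t<1$. Let $T_n$ be the Chebyshev polynomial of $[-1,t]$, evaluated at $z_3$, so that $|T_n|\le1$ on $D$.

Put $\rho_*=\gamma r/2$, so that $\psi_h(\rho_*)=2\rho_*$. The increasing affine map from $[-1,t]$ onto $[-1,1]$ sends $\cosh\rho_*$ to a strictly larger number. Hence there are $c>0$ and a compact neighbourhood $O\subset Q$ of $(i\sinh\rho_*,0,\cosh\rho_*)$ on which $|T_n|^2\ge e^{n(\psi_h+2c)}$ for large $n$. By the Bernstein–Walsh inequality, $\sup_O|g|^2\ge e^{-Cj}\|g\|^2$ for $g\in\mathcal P_j$, $j\ge1$.

Take $n=\lfloor(1-\eta)L\rfloor$ and $j=\lfloor\eta L\rfloor$, with $\eta>0$ small. By (6.2),

$$\|T_ng\|_s^2\ge e^{cL}\|g\|^2\ge e^{cL}\|T_ng\|_D^2\qquad(g\in\mathcal P_j).$$

The space $s^{-1/2}(T_n\mathcal P_j)\subset\mathcal P_L$ has dimension at least $\eta^2L^2$. On its unit vectors the quadratic form of $W\le A$ is at most $e^{-cL}$. Therefore $\bar f\le1-\eta^2$. It follows that $\mathcal I_{\rm full}-\mathcal I$ is positive definite, and $\varsigma^2>8$.

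**Step 3: monotonicity for $\gamma=1$.** For $\delta>0$, direct calculation gives

$$\Psi_{h_{\kappa,\delta}}+2\delta\rho-r\delta-\kappa\delta^2\le\Psi_{h_{\kappa,0}},$$

with equality for $\rho\ge r/2+\kappa\delta$. The added function is psh and negative on $D$. So it turns competitors for $h_{\kappa,\delta}$ into competitors for $h_{\kappa,0}$, and preserves contact in that range. Hence

$$f_{h_{\kappa,0}}(x+\delta)\le f_{h_{\kappa,\delta}}(x).$$

By Lemma 6.4, $f(x+\delta)\le f(x)$ almost everywhere, so $f$ has a nonincreasing version.

Write $f=\int\mathbf 1_{[0,w]}\,\lambda(dw)$ with $\lambda\ge0$. Since $\min_c\int_0^w(\log x-c)^2x\,dx=w^2/8$,

$$\varsigma^{-2}=\min_c\int_0^1(\log x-c)^2f(x)\,x\,dx\ge\int\frac{w^2}8\,\lambda(dw)=\frac{\bar f}8 .$$

**Step 4: the capacity formula for $\gamma=1$.** This is the counterpart of the width asymptotics in [14]. Here $\psi_h=r$ on $\Omega$. Let $u$ be psh on $\Omega$, with $u\le r$, and $u\le0$ on $D$. Then $\max(u,2\rho)$, continued by $2\rho$ outside $\Omega$, is psh on $Q$ and lies below $\psi_h$.

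So on $\Omega$ the function $4P_K\phi_h^D/r-1$ is the relative extremal function of $D$. Its Monge–Ampère mass on $D$ is $\operatorname{Cap}(D,\Omega)$. By Lemma 6.1, $\bar f=c_r\operatorname{Cap}(D,\Omega)$ with $c_r$ independent of $D$. The case $D=\mathbb S^2$, where $\bar f=1$, determines $c_r$. ∎

## Appendix A. Auxiliary results: polynomial inequalities

Both lemmas are of a classical type.

**Lemma A.1.** *There is an absolute constant $c_0>1$ such that $\|g\|^2\le(c_0/|E|)^{5n}\|g\|_E^2$ for all $n\ge1$, $g\in\mathcal P_n$ and measurable $E$ with $|E|>0$.*

*Proof.* The set $E'=\{\xi\in E:|g(\xi)|^2\le\|g\|_E^2/(2\pi|E|)\}$ satisfies $|E'|\ge|E|/2$. Use polar coordinates at a maximum point of $|g|$. Some great circle through that point meets $E'$ in a set of length at least $2|E|$. On this circle $g$ is a trigonometric polynomial of degree at most $n$. The Remez–Turán inequality [13] gives $\max|g|\le(C/|E|)^{2n}\sup_{E'}|g|$, and the claim follows. ∎

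**Lemma A.2.** *Let $D$ be compact with the cone property, and let $\eta>0$.*

*(a) $\sup_D|g|\le C_\eta e^{\eta n}\|g\|_D$ for all $n$ and $g\in\mathcal P_n$.*

*(b) There is a neighbourhood of $D$ in $Q$ on which $u\le\eta$ for every $u$ that is psh and at most $1$ on $\{\rho<1\}$, and at most $0$ on $D$.*

*Proof.* By compactness, it suffices to prove both bounds in a complex neighbourhood of each point of $D$. Rotate the point to the north pole and use the chart

$$z(w)=\frac{(2w_1,\,2w_2,\,1-w\cdot w)}{1+w\cdot w}.$$

In this chart $D$ contains arbitrarily small parallelograms with vertex $0$. Take one, and choose real affine coordinates $\zeta$ in which it is $[-1,1]^2$.

For (a), write $g=q/(1+w\cdot w)^n$ with $\deg q\le2n$. Near a small enough parallelogram, the denominator has modulus between $e^{-\eta n}$ and $e^{\eta n}$. Expand $q$ in products of Legendre polynomials, and use $|P_j|\le e^{\eta j}$ in a complex neighbourhood of $[-1,1]$. The Cauchy–Schwarz inequality gives $|g|\le Ce^{5\eta n}\|g\|_D$ near the parallelogram. Since $\eta$ is arbitrary, (a) follows.

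For (b), let $\omega$ be harmonic on $\{|\zeta|<2\}\setminus[-1,1]$, with boundary values $0$ on the segment and $1$ on the circle. The two-constants theorem, applied in each variable in turn, gives $u\le\omega(\zeta_1)+\omega(\zeta_2)$. This is at most $\eta$ near the square. ∎
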